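# Interaction Is Worth One Real Number: Distribution-Free Statistics for One-Shot Collaborative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of a $D$-dimensional parameter when each of $k$ helper nodes may send $m$ real numbers to a target node. The best statistics to send depend on the unknown distribution, so they appear to require feedback or an oracle. We determine what it costs to do without both. For every regular learning problem on a finite alphabet, any interactive protocol with smooth messages is matched by a deterministic one-shot protocol with one additional helper, which sends a single scalar. Matching means that the large-sample risks are within a factor $1+\varepsilon$ at every distribution in a given compact set. This scalar cannot be saved in general. For $m=1$, matching the oracle takes between $D-1$ and $D+1$ additional helpers in the worst case. With equal sample sizes it takes none once $k$ exceeds an absolute constant times $D\sqrt\kappa$, where $\kappa$ is the condition number of the risk. The proofs use convex integration.

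## I. Introduction

When data are spread over many devices, communication is often the scarce resource. A basic question is what a node should send if it may send only a few numbers, and only once.

If every node can send a whole parameter vector, averaging the local solutions is asymptotically as good as pooling the data [2]. A recent variant with samples at the server is studied in [3]. For shorter messages, linear dimension reduction has been studied extensively when the second-order statistics are known [4], [5].

Tong, Xu and Huang [1] posed this question for general learning problems. A target and $k$ helpers hold samples from a distribution $P$, and each helper sends $m$ empirical means. They showed that the expected population risk (EPR) is governed by a matrix $\mathbf H(P)$, and designed the statistics from this matrix.

Such a design needs an oracle, because $\mathbf H(P)$ depends on the distribution that is being learned. Plugging in a local estimate does not repair this: the noise in the estimated design enters the message at the same order as the signal. What a helper needs is one function of its data whose gradient points in a prescribed direction at every $P$. In general no such function exists, even approximately. Feedback from the target avoids the difficulty, but gives up one-shot communication.

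We show that the helpers can overcome this obstruction together.

1. **Interaction is worth one scalar.** For all $k$, $m$ and $D$, one additional helper sending one number replaces any number of rounds and unlimited feedback (Theorem 9). That number can be necessary (Proposition 10).
2. **The oracle is worth $D\pm1$ scalars in the worst case.** For $m=1$, adding $D+1$ helpers always suffices, and $D-1$ can be necessary (Theorem 6 and Proposition 7).
3. **Above a threshold, neither is worth anything.** For $m=1$, fixed statistics match the oracle with no additional resources once the optimal allocation gives each direction a constant number of helpers. This threshold is sharp up to an absolute constant (Theorem 6 and Proposition 8).

These results differ from earlier work in two respects. Unlike the designs in [1], [4], [5], the statistics do not depend on $P$. The comparison with interaction also concerns the leading constant of the risk at every distribution. For one-bit mean estimation, by contrast, interaction affects that constant [6], although it is not needed for the optimal order [7]. We count smooth real messages as in [8], [9], where the goal is exact computation.

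Our tools come from geometry. We use Nash's twisting construction [10] and Gromov's convex integration [11]. Lemma 4 is a close relative of the holonomic approximation theorem [12], [13] and of Alberti's theorem on gradients [14]. Its proof uses the classical resonance between fast sines and cosines [15]. Lemma 12 is a version of frame scaling [16], [17] that is continuous in parameters; moving unit-norm frames were studied in [18]. We prove all the versions that we need.

Section II defines the model and computes the EPR. Section III treats scalar messages, and Section IV treats vector messages. Proofs are in the Appendix.

## II. Preliminaries

### A. Statistics and Protocols

Let $\Delta$ be the probability simplex on a finite alphabet $\mathcal X$, and let $K$ be any compact set of strictly positive distributions. Node $0$ is the target, and nodes $1,\dots,k$ are helpers. Node $i$ has $n_i$ independent samples from an unknown $P\in K$, with empirical distribution $\hat P_i$. We let $n_i/n\to w_i>0$ and write

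$$W=\sum_{i=1}^k w_i,\qquad \bar w=\max_{1\le i\le k}w_i .$$

The loss $l(x;\theta)$ is smooth in $\theta\in\mathbb R^D$. For $P$ near $K$, we assume that $\mathbb E_P\,l(X;\theta)$ has a unique minimizer $\theta(P)$, which is smooth in $P$. We also assume that the Hessian $\boldsymbol\Theta(P)$ and the covariance of the loss gradient are nonsingular at this minimizer. We take $m<D$, since otherwise each helper can send $\theta(\hat P_i)$.

Gradients are taken in the information coordinates of [1]. For a function $T$ on $\Delta$, the vector $\nabla T(P)\in\mathbb R^{\mathcal X}$ is defined by $\nabla T(P)\perp\sqrt P$ and

$$T(Q)-T(P)=\Big\langle\nabla T(P),\frac{Q-P}{\sqrt P}\Big\rangle+o(\|Q-P\|).$$

For the empirical mean of $f$, this gives $\sqrt P\,(f-\mathbb E_Pf)$. A *vector field* is a map $v$ on $K$ with $v(P)\perp\sqrt P$.

**Definition 1.** A *protocol* is a finite sequence of real messages, sent in a fixed order and heard by all nodes. Each message is a $C^1$ function of the sender's empirical distribution and the earlier messages. Each helper sends $m$ messages, and the target may send any number. The output $\hat\theta$ is a $C^1$ function of $\hat P_0$ and the messages. It equals $\theta(Q)$ whenever all nodes hold the same distribution $Q$ near $K$. None of these functions depends on $P$ or $n$. The protocol is *one-shot* if its only messages are statistics $T_i(\hat P_i)\in\mathbb R^m$, $1\le i\le k$.

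Some regularity is indispensable, since one real number could otherwise encode a whole sample. Even a jump matters: it lets a helper attach a second, discrete message saying which statistic it has used.

### B. Computation of EPR

Let $\mathbf J$ have rows $\nabla\theta_1,\dots,\nabla\theta_D$. The EPR norm matrix of [1] is $\mathbf H=\mathbf J^{\mathrm T}\boldsymbol\Theta\mathbf J$. Its range $\mathcal V(P)$ has dimension $D$, and its nonzero eigenvalues are $\lambda_1\ge\dots\ge\lambda_D$. Put

$$r(P,\mathbf S)=\tfrac12\operatorname{tr}\big[\mathbf H(P)(w_0\mathbf I+\mathbf S)^{-1}\big].$$

Write $\Pi(F)$ for the orthogonal projection onto the row space of $F$, and $[v]$ for the projection onto a vector $v$. A *rule* is a family $F=(F_1,\dots,F_k)$ of matrices, each with $m$ continuous vector fields as its rows. Its information matrix is

$$\mathbf S_F(P)=\sum_{i=1}^k w_i\,\Pi(F_i(P)).$$

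The messages of a protocol induce a rule. Let all nodes hold $P$, and take as the rows of $F_i(P)$ the gradients of the messages of helper $i$ with respect to its own data.

**Proposition 2.** *For every protocol, $n$ times the expected excess population risk converges uniformly on $K$ to a continuous function $R(P)\ge r(P,\mathbf S_F(P))$. Conversely, let $B$ be continuous with $B>r(\cdot,\mathbf S_F)$ on $K$. Then the same messages admit an output function with $R<B$.*

We call $R$ the *risk* of the protocol.

### C. The Oracle

An oracle that knows $P$ solves the design problem of [1]:

$$R^*(P)=\min\Big\{r\Big(P,\sum_i w_i\Pi_i\Big):\ \Pi_i\text{ a projection of rank at most }m\Big\}.$$

By Proposition 2, no protocol has smaller risk.

It is asserted in [1] that eigenvectors of $\mathbf H$ attain this minimum, but this can fail. Take $D=2$, $m=1$, $k=3$, unit weights, and distinct eigenvalues close to $1$. Three directions at $60^\circ$ give about $2/5$, while eigenvectors give at best about $5/12$. We compare with the true minimum.

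Minimizing instead over all $\mathbf S$ with $0\preceq\mathbf S\preceq W\mathbf I$ and $\operatorname{tr}\mathbf S\le mW$ gives a lower bound $\underline R\le R^*$. Replacing $\mathbf S$ by its diagonal in an eigenbasis of $\mathbf H$ does not increase $r$. So the relaxed problem is solved by water-filling. The solution $\mathbf S^*(P)$ is supported on $\mathcal V(P)$, shares the eigenvectors of $\mathbf H$, and has eigenvalues

$$s_j=\min\big\{W,\ (\gamma\sqrt{\lambda_j}-w_0)_+\big\},\qquad \sum_{j=1}^D s_j=mW. \tag{1}$$

Among matrices supported on $\mathcal V(P)$ the objective is strictly convex. Hence $\mathbf S^*$ is the unique minimizer there and is continuous in $P$.

**Definition 3.** One-shot protocols *match* a function $B$ if, for every $\varepsilon>0$, some one-shot protocol has $R(P)\le(1+\varepsilon)B(P)$ for all $P\in K$. A *spare* is an additional helper of weight $\bar w$ that sends one scalar. The benchmarks $R^*$ and $\underline R$ always refer to the original $k$ helpers.

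## III. Scalar Transmission

In this section $m=1$. A single vector field is usually far from every gradient. The next lemma says that several fields can nevertheless take turns to fail.

**Lemma 4.** *Let $v_1,\dots,v_r$ be continuous vector fields on $K$, and let $\varepsilon>0$. There are smooth functions $T_1,\dots,T_r$ and pairwise disjoint compact sets $Z_1,\dots,Z_r$ such that $\|\nabla T_i-v_i\|\le\varepsilon$ on $K\setminus Z_i$.*

Thus at most one gradient is wrong at each point, whatever the dimension. The proof finds a single, heavily wrinkled function $g$ such that every $v_i$ is nearly a gradient along the level sets of $g$. Each $T_i$ then needs corrections only across these level sets. The corrections for different $i$ are placed in disjoint slabs.

A spare can stand in for whichever helper is currently wrong. This leads to the first main result.

**Theorem 5.** *With one spare, one-shot protocols match the risk of any protocol.*

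The comparison with the oracle depends on the lowest water level $s_D$ in (1).

**Theorem 6.** *There is an absolute constant $C$ such that one-shot protocols match $\underline R$, and hence $R^*$,*

*(a) with $D+1$ spares, in every problem;*

*(b) with one spare, if $s_D>\bar w$ on $K$;*

*(c) with no spare, if $s_D\ge C\bar w$ on $K$.*

The constant does not depend on the alphabet, the loss, $K$ or $D$. Suppose that all weights equal $1$ and $\lambda_1/\lambda_D\le\kappa$ on $K$. Then (1) shows that (c) applies whenever

$$k\ge(C+1)D\sqrt\kappa .$$

The next two results show that (a) is sharp to within two helpers, and that (c) fails for every $C<1$. In both, all weights equal $1$.

**Proposition 7** (Twisting eigenvectors). *For all $D\ge2$, $k\ge1$ and $\varepsilon>0$, there is a mean estimation problem under squared loss in which $R^*\le\frac{1+\varepsilon}{2(k+1)}$ on $K$, while every protocol with $k'$ helpers has*

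$$R(P)\ge\frac{1-\varepsilon}{2\,\big(1+(k'-D+1)_+\big)}\quad\text{for some }P\in K.$$

So $D-2$ spares do not suffice in general. In this example the target alone has risk $1/2$. Any $k<D$ helpers are therefore almost useless at some distribution, although the oracle would almost pool their samples.

**Proposition 8** (Low water level). *Let $D$ be even, $k>D$ and $0\le s<1$. There is a problem with $s_D>s$ on $K$ in which one-shot protocols without spares do not match $R^*$.*

## IV. Vector Transmission

The cost of removing interaction does not grow with the length of the messages. Theorem 5 is the case $m=1$ of part (a) below.

**Theorem 9.** *Let $F$ be any rule, and let $B\ge r(\cdot,\mathbf S_F)$ be continuous. In particular, $B$ may be the risk of any protocol. One-shot protocols match $B$ under either of the following changes:*

*(a) one spare is added;*

*(b) no node or sample is added, and each helper sends $m+1$ numbers.*

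The additional scalar is needed for every $m$ and $k$.

**Proposition 10.** *For all $m$, $k$, weights and $\varepsilon>0$, there is a problem with $D=2m$ with the following two properties. A two-round protocol has*

$$R\le\frac{m^2}{2m(w_0+W)}+\varepsilon\quad\text{on }K.$$

*Every one-shot protocol has*

$$R(P)\ge\frac{m^2}{2\,(m(w_0+W)-\bar w)}-\varepsilon\quad\text{for some }P\in K.$$

The two denominators differ by the contribution of exactly one scalar. Finally, parts (a) and (b) of Theorem 6 extend as follows.

**Theorem 11.** *(a) With one spare and $D$ further helpers of weight $\bar w$, each sending $m$ numbers, one-shot protocols match $\underline R$.*

*(b) If $m\bar w<s_j<W-(D-m)\bar w$ on $K$ for all $j$, the spare alone suffices. If also $m\ge2$, one-shot protocols with no additions match $\big(1+\frac{2\bar w}{mW}\big)\underline R$.*

## V. Conclusion

The dependence of optimal statistics on the unknown distribution has a small and nearly exact price. One scalar replaces all interaction. For scalar messages, about $D$ further helpers replace the oracle, and none are needed above a threshold.

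The results are asymptotic and concern smooth messages. The constructed statistics oscillate rapidly, so the limiting risk may be approached only at very large sample sizes. Finite-sample bounds, the best constant in Theorem 6(c), and its analogue for $m\ge2$ remain open.

## Appendix

Functions constructed near $K$ are extended to $\Delta$ by a smooth cutoff. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the operator, Frobenius and trace norms. In the constructions, $o(1)$ denotes an error that can be made uniformly as small as desired. Each frequency $N$ is a large integer, chosen after all the other data of its step.

### A. Proof of Proposition 2

Put $\delta_i=(\hat P_i-P)/\sqrt P$. These vectors are independent and centered, with covariance $n_i^{-1}\mathbf I$ on $\sqrt P^{\perp}$. By induction over the messages, the differential of each message is a linear function of $\delta_0$ and the $F_i\delta_i$. Hence

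$$\hat\theta-\theta(P)=G_0\delta_0+\sum_{i\ge1}G_iF_i\delta_i+o\big(\max_i\|\delta_i\|\big)$$

uniformly on $K$. Giving all nodes the same distribution shows that $G_0=\mathbf J-\sum_{i\ge1} G_iF_i$.

The output is a $C^1$ function on the compact set $\Delta^{k+1}$, and the vectors $\sqrt n\,\delta_i$ have bounded fourth moments. A Taylor expansion of the population loss therefore gives the uniform, continuous limit

$$\mathcal Q(P,G)=\frac1{2w_0}\Big\|\boldsymbol\Theta^{1/2}\Big(\mathbf J-\sum_{i\ge1}G_iF_i\Big)\Big\|_F^2+\sum_{i\ge1}\frac1{2w_i}\big\|\boldsymbol\Theta^{1/2}G_iF_i\big\|_F^2 .$$

Let $\Pi_0=\mathbf I$ and $\Pi_i=\Pi(F_i)$. For a vector $a$, consider the decompositions $a=\sum_{i\ge0}a_i$ with $a_i\in\operatorname{ran}\Pi_i$. The sum $\sum_i\|a_i\|^2/w_i$ is minimized by $a_i=w_i\Pi_i(w_0\mathbf I+\mathbf S_F)^{-1}a$, with value $a^{\mathrm T}(w_0\mathbf I+\mathbf S_F)^{-1}a$. Applying this to the rows of $\boldsymbol\Theta^{1/2}\mathbf J$ gives $\min_G\mathcal Q(P,G)=r(P,\mathbf S_F)$.

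For the converse, note that $\mathcal Q$ is continuous in $P$ and convex in $G$. Each point of $K$ has a neighborhood on which some constant $G$ gives $\mathcal Q<B$. A partition of unity yields a smooth $G(P)$ with $\mathcal Q(P,G(P))<B(P)$ on $K$.

Let $M_i$ be the vector of messages of helper $i$. Let $M_i^0$ be obtained by evaluating the same functions at $\hat P_0$, with the same earlier messages. The output

$$\hat\theta=\theta(\hat P_0)+\sum_iG_i(\hat P_0)(M_i-M_i^0)$$

satisfies Definition 1. Since $M_i-M_i^0$ has differential $F_i(\delta_i-\delta_0)$, its risk is $\mathcal Q(P,G(P))$. ∎

### B. Proofs of Lemma 4 and Theorem 9

*Proof of Lemma 4.* Let $t_1,\dots,t_q$ be affine coordinates on $\Delta$. After a small perturbation, $v_i=\sum_la_{il}\nabla t_l$ with smooth coefficients. We first find smooth functions $g$, $z_i$ and $c_i$ with

$$\nabla z_i+c_i\nabla g=v_i+o(1)\quad\text{for all }i. \tag{2}$$

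Start with $g=t_1$, $z_i=0$ and $c_i=a_{i1}$. For $l=2,\dots,q$ in turn, replace these by

$$\begin{aligned}
g'&=g+N^{-1/2}\sin Nt_l,\\
c_i'&=c_i+2N^{-1/2}a_{il}\cos Nt_l,\\
z_i'&=z_i-N^{-1/2}c_i\sin Nt_l-\frac{a_{il}}{2N}\sin 2Nt_l .
\end{aligned}$$

Then

$$\begin{aligned}
c_i'\nabla g'&=c_i\nabla g+\big(N^{1/2}c_i\cos Nt_l+2a_{il}\cos^2Nt_l\big)\nabla t_l+O(N^{-1/2}),\\
\nabla z_i'&=\nabla z_i-\big(N^{1/2}c_i\cos Nt_l+a_{il}\cos2Nt_l\big)\nabla t_l+O(N^{-1/2}).
\end{aligned}$$

So the step adds $a_{il}\nabla t_l+O(N^{-1/2})$ to $\nabla z_i+c_i\nabla g$. This proves (2).

Next choose smooth $2\pi$-periodic functions $b_i\ge0$ with mean $1$ and pairwise disjoint supports. Let $\sigma_i$ be a periodic primitive of $1-b_i$. Take an integer $L\ge\max_i\max_Kc_i$ and set

$$T_i=z_i+Lg+N^{-1}(c_i-L)\,\sigma_i(Ng).$$

By (2),

$$\nabla T_i=v_i+(L-c_i)\,b_i(Ng)\,\nabla g+o(1). \tag{3}$$

The sets $Z_i=\{P\in K:Ng(P)\in\operatorname{supp}b_i\}$ have the required properties. ∎

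*Proof of Theorem 9.* The ranks of the $F_i$ may vary, so we regularize. Put

$$\Pi_\delta(F)=\mathbf I-\delta(F^{\mathrm T}F+\delta\mathbf I)^{-1},\qquad \mathbf S_\delta=\sum_iw_i\Pi_\delta(F_i).$$

The matrix $\Pi_\delta(F)$ is positive semidefinite and continuous in $F$, and it increases to $\Pi(F)$ as $\delta\downarrow0$. The open sets $\{P:r(P,\mathbf S_\delta)<(1+\varepsilon)B(P)\}$ therefore increase and cover $K$. By compactness, we can fix $\delta$ for which this set is all of $K$. By Proposition 2, it suffices to find statistics whose information matrix is at least $\mathbf S_\delta-o(1)\mathbf I$.

(a) Let $f_{ij}$ be row $j$ of $F_i$, and let $F_{ij}$ be $F_i$ without this row. With $A=F_{ij}^{\mathrm T}F_{ij}+\delta\mathbf I$, the Sherman–Morrison formula gives

$$\Pi_\delta(F_i)=\Pi_\delta(F_{ij})+u_{ij}u_{ij}^{\mathrm T},\qquad u_{ij}=\Big(\frac{\delta}{1+f_{ij}^{\mathrm T}A^{-1}f_{ij}}\Big)^{1/2}A^{-1}f_{ij}.$$

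Here $u_{ij}$ is a continuous vector field with $\|u_{ij}\|\le1$.

Apply Lemma 4 to all $2km$ fields $f_{ij}$ and $u_{ij}$, obtaining functions $T_{ij}$ and $U_{ij}$. Let $Z_{ij}$ be the exceptional set of $T_{ij}$. Choose smooth cutoffs $\chi_{ij}$ with disjoint supports and $\chi_{ij}=1$ near $Z_{ij}$. Helper $i$ sends $T_{i1},\dots,T_{im}$, and the spare sends $\sum_{i,j}\chi_{ij}U_{ij}$.

Outside the sets $Z_{ij}$, the projection of each helper $i$ is at least $\Pi_\delta(F_i)-o(1)\mathbf I$. On $Z_{ij}$ the same holds for all helpers except $i$, whose projection is at least $\Pi_\delta(F_{ij})-o(1)\mathbf I$. The exceptional set of $U_{ij}$ is disjoint from $Z_{ij}$, so the gradient of the spare on $Z_{ij}$ is $u_{ij}+o(1)$. Its projection is thus at least $u_{ij}u_{ij}^{\mathrm T}-o(1)\mathbf I$. As $\bar w\ge w_i$, the spare supplies the missing term.

(b) Use the same construction with $u_{ij}$ replaced by a second copy of $f_{ij}$. Helper $i$ sends $\sum_j\chi_{ij}U_{ij}$ as its extra number. At every point, $m$ of its $m+1$ gradients approximate the rows of $F_i$. ∎

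### C. Proofs of Theorem 11 and Theorem 6(a), (b)

**Lemma 12.** *Let $1\le m<q$. On a compact metric space, let $\omega_1,\dots,\omega_k$ be continuous functions with values in $[0,1]$. Let $S$ be a continuous field of symmetric $q\times q$ matrices with*

$$\operatorname{tr}S=m\sum_i\omega_i,\qquad m\mathbf I\prec S\prec\Big(\sum_i\omega_i-q+m\Big)\mathbf I. \tag{4}$$

*Then there are continuous $m\times q$ matrices $F_i$ of rank $m$ with $\sum_i\omega_i\Pi(F_i)=S$. For $m=1$, the upper bound in (4) follows from the other two conditions.*

*Proof.* Add indices of weight zero so that $k=jq$ with $j\ge2$. Take each of the $q$ subspaces spanned by $m$ cyclically consecutive coordinate vectors $j$ times. Their projections sum to $jm\mathbf I$, which satisfies (4) with unit weights.

Perturb these subspaces to $V_1,\dots,V_k$ so that the sum $S^0$ of their projections still satisfies (4). We may also require that every linear map $A'$ of rank $p$, where $1\le p<q$, satisfies

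$$\sum_i(m-r_i)(p-r_i)\le p(q-p),\qquad r_i=\dim A'V_i. \tag{5}$$

Indeed, for a fixed kernel, the condition $\dim A'V_i=r_i$ has codimension $(m-r_i)(p-r_i)$. The kernels form a manifold of dimension $p(q-p)$. So the tuples that violate (5) form a null set.

*Claim.* Suppose that $S=\sum_i\omega_i\Pi_i$ satisfies (4), where the $\Pi_i$ are projections of rank $m$. Then no $A'$ of rank $1\le p<q$ has $A'V_i\subset\operatorname{ran}\Pi_i$ for all $i$ with $\omega_i>0$.

Suppose otherwise. Let $\Pi'$ project onto $\operatorname{ran}A'$, and put $\mu=\min(m,p)$. Since $(m-r_i)(p-r_i)\ge(\mu-r_i)(|m-p|+1)$, inequality (5) gives

$$\operatorname{tr}(S\Pi')\ge\sum_i\omega_ir_i\ge\mu\sum_i\omega_i-\frac{p(q-p)}{|m-p|+1}.$$

If $p\ge m$, this implies $\operatorname{tr}S(\mathbf I-\Pi')\le m(q-p)$. If $p\le m$, it implies $\operatorname{tr}(S\Pi')\ge p(\sum_i\omega_i-q+m)$. Both contradict (4), which proves the claim.

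For $s\in[0,1]$, put $\omega_i^s=1-s+s\omega_i$ and $S^s=(1-s)S^0+sS$. These satisfy (4). Let $\Pi_i(A)$ project onto $AV_i$. Consider the set $\mathcal C$ of triples, consisting of a point of the space, a time $s$ and a matrix $A$, such that

$$\det A=1,\qquad\sum_i\omega_i^s\Pi_i(A)=S^s .$$

This set is compact. Otherwise $\|A\|\to\infty$ along a sequence in $\mathcal C$. Pass to a subsequence along which the point, the time, the projections and $A/\|A\|$ all converge. The limit of $A/\|A\|$ is nonzero and singular, and it contradicts the claim.

On symmetric traceless matrices, define

$$\mathcal L(X)=\sum_i\omega_i^s\big(\Pi_i^\perp X\Pi_i+\Pi_iX\Pi_i^\perp\big),\qquad\Pi_i^\perp=\mathbf I-\Pi_i .$$

We have $\operatorname{tr}X\mathcal L(X)=2\sum_i\omega_i^s\|\Pi_i^\perp X\Pi_i\|_F^2$. So a nonzero $X$ in the kernel commutes with every $\Pi_i$ of positive weight. On $\mathcal C$, composing $A$ with the projection onto an eigenspace of $X$ would then contradict the claim. Hence $\mathcal L$ is invertible near $\mathcal C$.

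Now solve

$$\dot A=\mathcal L^{-1}\Big(\dot S^s-\sum_i\dot\omega_i^s\Pi_i(A)\Big)A,\qquad A(0)=\mathbf I,$$

where the argument of $\mathcal L^{-1}$ is traceless by (4). When $\dot A=XA$, the derivative of $\Pi_i(A)$ is $\Pi_i^\perp X\Pi_i+\Pi_iX\Pi_i^\perp$. The solution therefore stays in $\mathcal C$. By compactness it exists up to $s=1$, and it depends continuously on the point. Take as the rows of $F_i$ the images under $A(1)$ of a fixed basis of $V_i$. ∎

*Proof of Theorem 11.* Rescale so that $\bar w=1$. Identify $\mathcal V(P)$ with $\mathbb R^D$ by orthonormalizing the vectors $\nabla\theta_l$.

For (a), apply Lemma 12 to the $k+D$ helpers and

$$S=(1-\delta)\mathbf S^*+\delta\,\frac{mW}{D}\mathbf I+m\mathbf I .$$

This matrix has trace $m(W+D)$ and satisfies $m\mathbf I\prec S\prec(W+m)\mathbf I$, which is (4). Moreover $r(P,S)\le\underline R/(1-\delta)$. Theorem 9(a) completes the proof.

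For the first statement of (b), apply Lemma 12 to $\mathbf S^*$ itself and then use Theorem 9(a). For the second, omit the spare from that construction. The rule has full rank, so $\mathbf S_\delta\to\mathbf S^*$ uniformly. At each point, the information matrix is thus at least $\mathbf S^*-uu^{\mathrm T}-o(1)\mathbf I$ for some $u\in\mathcal V$ with $\|u\|\le1$.

By (1), on $\mathcal V$ we have $A:=w_0\mathbf I+\mathbf S^*=\gamma\mathbf H^{1/2}\succeq2\mathbf I$. Hence $\operatorname{tr}\mathbf HA^{-1}=\gamma^{-2}\operatorname{tr}A\ge\gamma^{-2}mW$. Subtracting $uu^{\mathrm T}$ from $A$ increases this trace by

$$\frac{\gamma^{-2}\|u\|^2}{1-u^{\mathrm T}A^{-1}u}\le2\gamma^{-2}.$$

This proves the bound. Taking $m=1$ gives Theorem 6(a) and (b). ∎

### D. Proof of Theorem 6(c)

Rescale so that $\bar w=1$. Most helpers will follow a continuous rule, with an error of bounded trace norm. A reserve of helpers, of total weight $O(D)$, will cancel this error.

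**Step 1: Fast variables.** Let $\Omega=K\times(\mathbb R/2\pi\mathbb Z)^D$. Call a smooth function $f(P,y)$, $y\in\mathbb R^D$, *admissible* if $f-\langle b,y\rangle$ is $2\pi$-periodic in each $y_l$ for some constant $b\in\mathbb Z^D$. Then

$$\partial f:=\sum_l\frac{\partial f}{\partial y_l}\,\nabla\theta_l(P)\in\mathcal V(P)$$

is a field on $\Omega$. The statistic $T(P)=N^{-1}f(P,N\theta(P))$ satisfies

$$\nabla T(P)=\partial f(P,N\theta(P))+O(1/N).$$

Say that a set of helpers *realizes* a matrix field $B$ on $\Omega$ if $B$ is a uniform limit of fields $\sum_iw_i[\partial f_i]$, with the $f_i$ admissible and the $\partial f_i$ nowhere zero. By Proposition 2, it suffices to realize $\mathbf S^*$.

Orthonormalize $\nabla\theta_D,\dots,\nabla\theta_1$, in this order, to obtain $e_D,\dots,e_1$. This identifies $\mathcal V(P)$ with $\mathbb R^D$. We need the following form of Lemma 4.

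> $(\ast)$ Let $v_1,\dots,v_r$ be continuous and nowhere zero on $\Omega$, with $\langle v_i,e_1\rangle\ge0$. There are admissible $f_i$ with $\langle\partial f_i,e_1\rangle>0$ everywhere such that, at each point, $[\partial f_i]=[v_i]+o(1)$ for all but at most one $i$.

To prove it, add a small positive multiple of $e_1$ to each $v_i$. Then repeat the proof of Lemma 4 with $\partial$ and $y_l$ in place of $\nabla$ and $t_l$. The resulting functions are admissible. Since $g-y_1$ does not depend on $y_1$, we have $\langle\partial g,e_1\rangle>0$. Positivity now follows from (3), because $(L-c_i)b_i\ge0$.

**Step 2: Control within a plane.**

**Lemma 13.** *Let $f$ and $h$ be admissible, with $\partial f$ and $\partial h$ independent everywhere. Let $\xi=\partial h/\|\partial h\|$, and let $\nu$ be the unit vector along the component of $\partial f$ orthogonal to $\xi$. Helpers of total weight $\Gamma\ge40$ realize every continuous symmetric field $B$ supported on $\operatorname{span}(\nu,\xi)$ with*

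$$\operatorname{tr}B=\Gamma,\qquad\big\|B-\Gamma\big(\tfrac34[\nu]+\tfrac14[\xi]\big)\big\|\le\Gamma/20 .$$

*Proof.* Write the direction of helper $i$ as $\cos(\beta_i/2)\nu+\sin(\beta_i/2)\xi$, with $\beta_i\in[-\pi,\pi]$. In the basis $(\nu,\xi)$, the weighted projections sum to $B$ exactly when

$$\sum_iw_ie^{\mathrm i\beta_i}=\zeta:=B_{11}-B_{22}+2\mathrm iB_{12}. \tag{6}$$

By assumption, $|\zeta-\Gamma/2|\le\Gamma/10$.

Split the helpers greedily into four teams whose weights differ by at most $1$, and pair the teams. Consider a pair with weights $a$ and $b$, and a number $\zeta'$ with $|\zeta'-\Gamma/4|\le\Gamma/8$. There is a triangle with sides $a$, $b$ and $|\zeta'|$. Its angles on the third side are acute, since $|a^2-b^2|\le\Gamma/2+2<\Gamma^2/64$. Also $|\arg\zeta'|\le\pi/6$. So the pair can produce the sum $\zeta'$, using one angle in $(-\pi,\pi)$ for each team, continuously in $\zeta'$.

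Start with both pairs producing $\zeta/2$. As a time $t$ runs over $[0,2\pi]$, let each helper in turn move its angle to $\pi$, pause, move it to $-\pi$, pause, and return. This changes the sum of its pair by at most $2$. The other pair compensates, which is possible since $\Gamma/20+2\le\Gamma/8$. We obtain continuous functions $\beta_i(P,y,t)$, periodic in $t$, that satisfy (6).

Put $\tau_i=\tan((1-\delta)\beta_i/2)$. Adjust the mean of $\tau_i$ over $t$ to equal $\langle\partial f,\xi\rangle/\langle\partial f,\nu\rangle$ as follows. If the mean is too small, add a multiple of a fixed bump supported in the pause at $\pi$. If it is too large, subtract one in the pause at $-\pi$. This adjustment is continuous on $\Omega$. However large it is, $2\arctan\tau_i$ stays within $\pi\delta$ of $\beta_i$.

Define $a_i$ by

$$\partial f+a_i\partial h=\langle\partial f,\nu\rangle(\nu+\tau_i\xi).$$

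Then $a_i$ has mean zero in $t$. Approximate it uniformly by a smooth function of mean zero, and let $A_i(P,y,t)$ be the integral of that function from $0$ to $t$. The function $f_i=f+N^{-1}A_i(P,y,Nh)$ is admissible, and $\partial f_i=\partial f+a_i(P,y,Nh)\partial h+o(1)$. Since $\delta$ is arbitrary, $B$ is realized. ∎

**Step 3: Nash's twist.** The next lemma is the construction of [10], with $P$ as a parameter.

**Lemma 14.** *For every continuous field $M\succeq0$ on $\Omega$, there are periodic admissible functions $\psi_1,\dots,\psi_{D+2}$ with $\psi_j=o(1)$ and $\sum_j\partial\psi_j\partial\psi_j^{\mathrm T}=M+o(1)$.*

*Proof.* Write $M=\mathbf J^{\mathrm T}M'\mathbf J$. A partition of unity approximates $M'$ uniformly by a finite sum of terms $a^2bb^{\mathrm T}$, with $a$ smooth and periodic and $b\in\mathbb Z^D$ constant.

Start with $\psi=0\in\mathbb R^{D+2}$ and a constant $(D+2)\times D$ matrix $A$ with $A^{\mathrm T}A=\delta^2\mathbf I$. Throughout, $A$ will be homotopic to this constant through fields of rank $D$. The orthogonal complement of its range is then a trivial plane bundle, so it has a smooth orthonormal frame $\nu,\nu'$. For each term $a^2bb^{\mathrm T}$ in turn, put $\phi=N\langle b,y\rangle$ and update

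$$\psi\leftarrow\psi+\frac aN(\nu\sin\phi-\nu'\cos\phi),\qquad A\leftarrow A+a(\nu\cos\phi+\nu'\sin\phi)\,b^{\mathrm T}.$$

This adds exactly $a^2bb^{\mathrm T}$ to $A^{\mathrm T}A$, and scaling $a$ to zero gives the required homotopy. Both $\psi$ and the difference between its $y$-Jacobian and $A$ change by $O(1/N)$. At the end this difference has norm at most $2\delta$, while $A^{\mathrm T}A=\delta^2\mathbf I+\sum a^2bb^{\mathrm T}$. Take $\delta$ small. ∎

**Step 4: The reserve.** We first construct admissible functions $g_1,\dots,g_{D+3}$, aiming $\partial g_j$ along $e_{\min(j,D)}$. For the odd indices use $(\ast)$. For the even indices use $(\ast)$ in the variables $y_2,\dots,y_D$, with $e_2$ in place of $e_1$. The odd gradients have a positive first component, and the even ones are nonzero vectors in $e_1^\perp$. So consecutive gradients are independent everywhere.

Let $\xi_j=\partial g_j/\|\partial g_j\|$. For $j\le D+2$, write the component of $\partial g_{j+1}$ orthogonal to $\xi_j$ as $\rho_j\nu_j$, with $\rho_j>0$ and $\|\nu_j\|=1$. At each point, at most two of the $g_j$ are exceptional. Hence all but at most seven of the projections $[\nu_j]+[\xi_j]$ have $j<D$ and equal $[e_j]+[e_{j+1}]+o(1)$. We fix the $g_j$ so that

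$$\sum_{j=1}^{D+2}\big([\nu_j]+[\xi_j]\big)\preceq10\,\mathbf I. \tag{7}$$

Let $\Gamma$ be a large absolute constant, and put $C=30\Gamma+47$. Since $W\ge CD$, we can set aside $3(D+2)$ disjoint groups of helpers, with weights $\Gamma_j^+,\Gamma_j^-,\Gamma_j^0\in[\Gamma,\Gamma+1]$. These form the reserve. Define

$$B_0=5\mathbf I+10[\xi_{D+3}]+\sum_{j=1}^{D+2}\Big\{\tfrac32\Gamma[\nu_j]+\big(\Gamma_j^++\Gamma_j^--\tfrac32\Gamma-5\big)[\xi_j]+\Gamma_j^0\big(\tfrac34[\nu_j]+\tfrac14[\xi_j]\big)\Big\}.$$

The trace of $B_0$ is the weight of the reserve. By (7), $B_0\preceq(30\Gamma+45)\mathbf I$.

*Claim.* The reserve realizes $B_0+E$ for every continuous symmetric traceless field $E$ with $\|E\|_1\le5$.

Apply Lemma 14 to $5\mathbf I+E$, and put $p_j=\partial(\rho_j\psi_j)/\rho_j$. Since $\rho_j$ is fixed and $\psi_j=o(1)$,

$$\sum_jp_jp_j^{\mathrm T}=5\mathbf I+E+o(1).$$

The Gram matrix of the $p_j$ has the eigenvalues of this matrix and two more zeros. Its distance from $5\mathbf I_{D+2}$ in trace norm is thus at most $15+o(1)$. Hence the partial sums $d_j=\sum_{i\le j}(\|p_i\|^2-5)$ satisfy $|d_j|\le16$ and $d_{D+2}=-10+o(1)$. Also $\|p_j\|\le5$.

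Put $\tau=\sqrt{2/(3\Gamma)}$ and $q_j^\pm=\nu_j\pm\tau p_j$. Assign to the three groups with index $j$ the fields

$$\begin{aligned}
B_j^\pm&=\tfrac34\Gamma\,q_j^\pm(q_j^\pm)^{\mathrm T}+\big(\Gamma_j^\pm-\tfrac34\Gamma\|q_j^\pm\|^2\big)[\xi_j],\\
B_j^0&=\Gamma_j^0\big(\tfrac34[\nu_j]+\tfrac14[\xi_j]\big)+d_j\big([\xi_j]-[\xi_{j+1}]\big).
\end{aligned}$$

For $B_j^\pm$, use Lemma 13 with $f=g_{j+1}\pm\tau\rho_j\psi_j$ and $h=g_j$. Their gradients span the plane of $q_j^\pm$ and $\xi_j$. For $B_j^0$, use $f=g_{j+1}$ and $h=g_j$. The traces are correct, and the deviations from the reference matrices in Lemma 13 are $O(\sqrt\Gamma)$ with an absolute constant. So the lemma applies once $\Gamma$ is large enough.

Finally,

$$B_j^++B_j^-=\tfrac32\Gamma[\nu_j]+p_jp_j^{\mathrm T}+\big(\Gamma_j^++\Gamma_j^--\tfrac32\Gamma-\|p_j\|^2\big)[\xi_j],$$

and summation by parts gives

$$\sum_jd_j\big([\xi_j]-[\xi_{j+1}]\big)=\sum_j\big(\|p_j\|^2-5\big)[\xi_j]+10[\xi_{D+3}]+o(1).$$

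The assigned fields therefore sum to $B_0+E+o(1)$. This proves the claim.

**Step 5: The remaining helpers.** The field $S'=\mathbf S^*-B_0$ satisfies $S'\succeq2\mathbf I$, and its trace is the total weight of the remaining helpers. Put

$$z=\frac{S'e_1}{\sqrt{e_1^{\mathrm T}S'e_1}},\qquad S''=S'-zz^{\mathrm T}.$$

The Schur complement $S''$ is supported on $e_1^\perp$ and is at least $2\mathbf I$ there. Index the remaining helpers consecutively, and set

$$\omega_i=\min\Big\{w_i,\ \Big(\operatorname{tr}S''-\sum_{j<i}w_j\Big)_+\Big\}.$$

Then $\sum_i\omega_i=\operatorname{tr}S''$ and $\sum_i(w_i-\omega_i)=\|z\|^2$. At each point, at most one index has $0<\omega_i<w_i$.

Lemma 12 gives continuous unit fields $u_i\in e_1^\perp$ with $\sum_i\omega_i[u_i]=S''$. If $D=2$, simply take $u_i=e_2$. The fields $v_i=\omega_iu_i+(w_i-\omega_i)z$ are nowhere zero and satisfy $\langle v_i,e_1\rangle\ge0$. Since

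$$S'=\sum_i\big(\omega_i[u_i]+(w_i-\omega_i)[z]\big),$$

we have $\|S'-\sum_iw_i[v_i]\|_1\le2$.

Apply $(\ast)$ to the $v_i$. The error $E=S'-\sum_iw_i[\partial f_i]$ is continuous and traceless, with $\|E\|_1\le4+o(1)\le5$. The reserve realizes $B_0+E$. All helpers together therefore realize $S'+B_0=\mathbf S^*$. ∎

### E. Proofs of Propositions 7, 8 and 10

*Proof of Proposition 7.* Let $\mathcal X$ be a fine finite net of the unit sphere in $\mathbb R^D$, with $\mathcal X=-\mathcal X$. Let $l(x;\theta)=\frac12\|x-\theta\|^2$. For unit vectors $v$, put $P_v(x)\propto\exp(L\langle v,x\rangle^2)$, and let $K$ consist of these distributions. They have mean zero, and $P_v=P_{-v}$.

Let $h(v)=\mathbf J(P_v)^{\mathrm T}v$. Then $\mathbf H\succeq hh^{\mathrm T}$ and $\operatorname{tr}\mathbf H=1$. Given $\eta>0$, a fine net and a large $L$ ensure that $\|h\|^2=\mathbb E\langle v,X\rangle^2\ge1-\eta$ for all $v$. Choosing every projection to be $[h]$ gives $2R^*\le1/(k+1)+\eta$.

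Now let $F$ be the rule of a protocol with $k'$ helpers. The map

$$v\mapsto\big(F_i(P_v)h(v)\big)_{i\le\min(k',D-1)}$$

is continuous and odd. By the Borsuk–Ulam theorem, every continuous odd map from the unit sphere of $\mathbb R^D$ to $\mathbb R^{D-1}$ has a zero. At such a zero,

$$2R\ge h^{\mathrm T}(\mathbf I+\mathbf S_F)^{-1}h\ge\frac{\|h\|^4}{h^{\mathrm T}(\mathbf I+\mathbf S_F)h}\ge\frac{1-\eta}{1+(k'-D+1)_+}.$$

Take $\eta=\varepsilon/(k+1)$. ∎

The other two proofs share an example. Let $D=2b$. Let $\mathcal X\subset\mathbb R^D$ be the vertex set of a regular simplex on which the uniform distribution has mean $0$ and covariance $\mathbf I$. Given $\eta\in(0,1)$ and a small $\rho>0$, put $a^2=\eta/(1-\eta)$ and

$$\Phi(\theta)=\rho\sqrt{1+a^2}\sum_{j=1}^b\sqrt{a^2\rho^2+\theta_{2j-1}^2+\theta_{2j}^2},\qquad l(x;\theta)=-\Phi(\theta)-\Phi'(\theta)(x-\theta).$$

Since $\Phi$ is strictly convex, $\theta(P)=\mathbb E_PX$ and $\boldsymbol\Theta=\Phi''$. Let $K$ be the torus on which $\theta_{2j-1}^2+\theta_{2j}^2=\rho^2$ for all $j$. On $K$ we have $\Phi''=\Pi_{\rm tan}+\eta\Pi_{\rm nor}$, where the projections are onto the tangent and normal spaces of the torus.

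The covariance of $X$ is $\Sigma=\mathbf I+O(\rho)$. The map $\sum_lc_l\nabla\theta_l\mapsto\Sigma^{1/2}c$ identifies $\mathcal V(P)=\sqrt P^\perp$ isometrically with $\mathbb R^D$. Under this identification,

$$\mathbf H=\Pi_{\rm tan}+\eta\Pi_{\rm nor}+O(\rho).$$

Any scalar statistic attains a maximum on $K$. There its gradient is zero or lies within an angle $O(\rho)$ of the normal space.

*Proof of Proposition 10.* Take $b=m$. In the two-round protocol, the target broadcasts its sample mean $\mu$. Each helper returns the $m$ numbers $\mu_{2j-1}\bar x_{2j}-\mu_{2j}\bar x_{2j-1}$, where $\bar x$ is its own sample mean. Every helper then has projection $\Pi_{\rm tan}+O(\rho)$. By Proposition 2, a suitable output gives

$$2R\le\frac m{w_0+W}+\frac{m\eta}{w_0}+O(\rho).$$

For a one-shot protocol, take a helper of weight $\bar w$, and a point of $K$ where its first message is maximal. Its projection $\Pi$ satisfies $\operatorname{tr}(\Pi\,\Pi_{\rm tan})\le m-1+O(\rho)$ there. Put $A=w_0\mathbf I+\mathbf S_F$. By the Cauchy–Schwarz inequality,

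$$\operatorname{tr}(\Pi_{\rm tan}A^{-1})\ge\frac{m^2}{\operatorname{tr}(\Pi_{\rm tan}A)}\ge\frac{m^2}{m(w_0+W)-\bar w}-O(\rho).$$

Taking $\eta$ and $\rho$ small proves both statements. ∎

*Proof of Proposition 8.* Choose $s'\in(s,1)$, and set $\sqrt\eta=(1+s')/(1+2k/D-s')$. By (1), as $\rho\to0$,

$$\mathbf S^*=(2k/D-s')\Pi_{\rm tan}+s'\Pi_{\rm nor}+o(1).$$

Fix $\rho$ small enough, so that in particular $s_D>s$ on $K$. A positive semidefinite matrix whose trace is an integer $k$ at least its rank is a sum of $k$ rank-one projections [19]. Hence $R^*=\underline R$.

Consider a point of $K$ where the statistic of helper $1$ is maximal. Either $\operatorname{tr}\mathbf S_F\le k-1$ there, or $u^{\mathrm T}\mathbf S_Fu\ge1$ for a nearly normal unit vector $u$. In both cases

$$\|\mathbf S_F-\mathbf S^*\|\ge\min\{1/D,\ (1-s')/2\}.$$

The minimizer $\mathbf S^*$ is unique, and both $K$ and the feasible set are compact. So $R\ge(1+c)R^*$ at this point, with $c>0$ independent of the protocol. ∎

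## References

[1] X. Tong, J. Xu and S.-L. Huang, "An information-theoretic method for collaborative distributed learning with limited communication," arXiv:2205.06515, 2022.

[2] Y. Zhang, J. C. Duchi and M. J. Wainwright, "Communication-efficient algorithms for statistical optimization," *J. Mach. Learn. Res.*, vol. 14, 2013.

[3] P. Tepavčević, D. Jakovetić and M. Savić, "One-shot distributed learning via weighted averaging with server-side information," arXiv:2611.04700, 2026.

[4] M. Gastpar, P. L. Dragotti and M. Vetterli, "The distributed Karhunen–Loève transform," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[5] I. D. Schizas, G. B. Giannakis and Z.-Q. Luo, "Distributed estimation using reduced-dimensionality sensor observations," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[6] A. Kipnis and J. C. Duchi, "Mean estimation from one-bit measurements," arXiv:1901.03403, 2019.

[7] Y. Miao, "Universal refinement without interaction: Order-optimal 1-bit mean estimation," arXiv:2607.24358, 2026.

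[8] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, 1980.

[9] Z.-Q. Luo and J. N. Tsitsiklis, "Data fusion with minimal communication," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[10] J. Nash, "$C^1$ isometric imbeddings," *Ann. of Math.*, vol. 60, 1954.

[11] M. Gromov, *Partial Differential Relations*. Springer, 1986.

[12] Y. M. Eliashberg and N. M. Mishachev, "Holonomic approximation and Gromov's h-principle," arXiv:math/0101196, 2001.

[13] P. Massot and M. Theillière, "Holonomic approximation through convex integration," arXiv:2107.04344, 2021.

[14] G. Alberti, "A Lusin type theorem for gradients," *J. Funct. Anal.*, vol. 100, 1991.

[15] J. Kurzweil and J. Jarník, "Limit processes in ordinary differential equations," *Z. Angew. Math. Phys.*, vol. 38, 1987.

[16] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

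[17] C. Franks, "Operator scaling with specified marginals," in *Proc. STOC*, 2018.

[18] D. Freeman, R. Hotovy and E. Martin, "Moving finite unit tight frames for $S^n$," arXiv:1209.5495, 2012.

[19] P. A. Fillmore, "On sums of projections," *J. Funct. Anal.*, vol. 4, 1969.
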